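\documentclass[10pt]{article}

\usepackage[a4paper,left=35mm,right=35mm,top=34mm,bottom=34mm]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{mathtools,amsthm,amssymb}
\usepackage{enumitem}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\abs}[1]{\left\lvert#1\right\rvert}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\MG}{\textup{MG}}

\title{Spectral Properties of the Minimal Gradient Method\\ from a Monotone Product}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On a symmetric positive definite system, the minimal gradient method ends up zigzagging in the plane of the two extreme eigenvectors.
Zou and Magoul\`es determined the resulting limits of the gradient components, steplengths and convergence factors by reduction to a theorem of Akaike.
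This note gives a short proof of their result, Akaike's theorem included.
The product of the two extreme spectral weights is bounded and never decreases, so its relative increments are summable.
One quadratic identity shows that these increments control both the interior weights and the deviation from a two-cycle.
No analysis of limit points is needed.
The argument also bounds the accumulated error of two alignment steplengths, independently of the spectral gaps.
\end{abstract}

\section{Introduction}
\label{sec:1}

Let $A\in\mathbb{R}^{N\times N}$ be symmetric positive definite, with $N\ge2$, and let $b\in\mathbb{R}^N$.
A gradient method solves
\[
Ax=b
\]
by the iteration
\begin{equation}
\label{eq:x}
x_{n+1}=x_n-\alpha_ng_n,\qquad g_n=Ax_n-b,\qquad n=0,\,1,\,\dots.
\end{equation}
The two classical steplengths are those of steepest descent (SD) and minimal gradient (MG),
\[
\alpha_n^\textup{SD}=\frac{g_n^\intercal g_n}{g_n^\intercal Ag_n},\qquad
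\alpha_n^\MG=\frac{g_n^\intercal Ag_n}{g_n^\intercal A^2g_n}.
\]
Akaike~\cite{Akaike1959} viewed an SD step as a transformation of a probability measure on the spectrum of $A$.
He proved that the measures approach a two-cycle carried by the extreme eigenvalues.
Consequences for the gradient norm were drawn in~\cite{Nocedal2002}, and families of methods containing MG were studied in~\cite{Pronzato2006,Huang2022}.
The main result of Zou and Magoul\`es~\cite[Theorem~2]{Zou2019} describes the limiting behavior of MG, and two of their alignment methods are built on it.
Their proof quotes Akaike's theorem, which holds all of the analytic difficulty.

Further proofs of that theorem appear in~\cite{Forsythe1968,Pronzato2006,Afanasjew2008,Gonzaga2016}.
The usual starting point is that the variance of the measure never decreases; in~\cite{Pronzato2006} a product of two moments plays this role.
The simplest treatments that we know are the following two.
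Faber, Liesen and Tich\'y~\cite{Faber2023} deduce from the monotone variance that the even iterates have a connected limit set.
They then show that each limit point has two eigencomponents, and that only finitely many such points are possible.
Colbrook, Stepaniants and Townsend~\cite[Lemma~2.1]{Colbrook2026} treat restarted conjugate gradients with any restart length.
For SD, their lemma bounds the change of the mean over two steps by a multiple of the increase of the variance, and confines the limiting support to the roots of a quadratic.
After either argument one must still prove that the two surviving eigenvalues are the extreme ones.
The variance alone does not decide this, since it is stationary at every two-point measure.

Here we follow the product of the two extreme weights instead.
It is stationary only when all the other weights vanish, and its growth over one step is given by an exact formula.
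This formula identifies the limiting support, keeps the limiting weights positive, and supplies a summable bound that forces convergence.
The monotonicity of the variance, the extraction of subsequences and the separate exclusion of interior eigenvalues all disappear from the proof.

The ingredients have precedents.
Relation~\eqref{eq:bd} below is the identity behind the Bhatia--Davis inequality~\cite{Bhatia2000}.
Convergence is obtained by summing two-step increments in~\cite{Colbrook2026}, where the idea is traced to Zhuk, and Lemma~2.2 of that paper uses eventually monotone combinations of logarithms of weights.
Closest to our product is the potential used for a Riemannian gradient eigensolver in~\cite[Section~6.4.2]{Riemannian2026}, namely the Kullback--Leibler divergence relative to a target measure on the two extreme eigenvalues.
For a target with equal weights, that divergence is a decreasing function of our product.
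We therefore claim no priority for potentials of this kind.
The contribution is the short derivation of the whole theorem from one of them.

Section~\ref{sec:2} contains the proof, which relies on no cited result.
Section~\ref{sec:3} gives a quantitative by-product for alignment steplengths, and Section~\ref{sec:4} concludes.

\section{Spectral analysis by a monotone product}
\label{sec:2}

Let $0<\lambda_1<\dots<\lambda_N$ be the eigenvalues of $A$, taken distinct as in~\cite[Theorem~2]{Zou2019}, and put $\kappa=\lambda_N/\lambda_1$.
Expanding in orthonormal eigenvectors $v_1,\,\dots,\,v_N$, we get from~\eqref{eq:x}
\begin{equation}
\label{eq:zeta}
g_n=\sum_{i=1}^N\zeta_{i,n}v_i,\qquad \zeta_{i,n+1}=(1-\alpha_n\lambda_i)\zeta_{i,n}.
\end{equation}
We begin with Akaike's theorem.

\begin{lemma}
\label{lem:akaike}
Let $p_0=(p_{1,0},\,\dots,\,p_{N,0})$ be a probability vector with $p_{1,0}\,p_{N,0}>0$, and define
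\begin{equation}
\label{eq:map}
\mu_n=\sum_{i=1}^N\lambda_ip_{i,n},\qquad
\sigma_n^2=\sum_{i=1}^N(\lambda_i-\mu_n)^2p_{i,n},\qquad
p_{i,n+1}=\frac{(\lambda_i-\mu_n)^2}{\sigma_n^2}\,p_{i,n}.
\end{equation}
Then $\sigma_n^2>0$ for all $n$, and there is $p_*\in(0,\,1)$ such that
\[
p_{2n}\to(p_*,\,0,\,\dots,\,0,\,1-p_*),\qquad
p_{2n+1}\to(1-p_*,\,0,\,\dots,\,0,\,p_*).
\]
\end{lemma}

\begin{proof}
If $p_{1,n}\,p_{N,n}>0$, then $\lambda_1<\mu_n<\lambda_N$ and $\sigma_n^2>0$, so $p_{n+1}$ is a probability vector with $p_{1,n+1}\,p_{N,n+1}>0$.
The sequence is thus well defined.
Set
\[
q(t)=(t-\lambda_1)(\lambda_N-t),\qquad
\varepsilon_n=\frac{1}{\sigma_n^2}\sum_{i=1}^Nq(\lambda_i)p_{i,n}\ge0.
\]
We use twice the identity
\[
q(\mu_n)-q(\lambda_i)=(\lambda_i-\mu_n)(\lambda_i+\mu_n-\lambda_1-\lambda_N),
\]
together with $\sum_i(\lambda_i-\mu_n)p_{i,n}=0$.
Multiplying the identity by $p_{i,n}$ and summing over $i$ gives
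\begin{equation}
\label{eq:bd}
q(\mu_n)=(1+\varepsilon_n)\sigma_n^2.
\end{equation}
Multiplying it by $(\lambda_i-\mu_n)p_{i,n}/\sigma_n^2$ and summing gives
\begin{equation}
\label{eq:flip}
\abs{\mu_{n+1}+\mu_n-\lambda_1-\lambda_N}
=\frac{1}{\sigma_n^2}\abs{\sum_{i=1}^N(\lambda_i-\mu_n)q(\lambda_i)p_{i,n}}
\le(\lambda_N-\lambda_1)\varepsilon_n.
\end{equation}
By~\eqref{eq:map} and~\eqref{eq:bd},
\begin{equation}
\label{eq:prod}
p_{1,n+1}\,p_{N,n+1}=\frac{q(\mu_n)^2}{\sigma_n^4}\,p_{1,n}\,p_{N,n}=(1+\varepsilon_n)^2\,p_{1,n}\,p_{N,n}.
\end{equation}
These products are positive and at most $1/4$.
Hence $\prod_n(1+\varepsilon_n)$ is finite, and so is $\sum_n\varepsilon_n$.

For $1<i<N$ we have $q(\lambda_i)>0$ and $q(\lambda_i)p_{i,n}\le\sigma_n^2\varepsilon_n\le(\lambda_N-\lambda_1)^2\varepsilon_n$.
Thus $p_{i,n}\to0$, and consequently
\[
p_{1,n}=\frac{\lambda_N-\mu_n}{\lambda_N-\lambda_1}+o(1),\qquad
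p_{N,n}=\frac{\mu_n-\lambda_1}{\lambda_N-\lambda_1}+o(1).
\]
By~\eqref{eq:flip}, $\abs{\mu_{n+2}-\mu_n}\le(\lambda_N-\lambda_1)(\varepsilon_n+\varepsilon_{n+1})$, which is summable.
So $\mu_{2n}$ has a limit $\mu_*$, and~\eqref{eq:flip} gives $\mu_{2n+1}\to\lambda_1+\lambda_N-\mu_*$.
The stated limits follow with $p_*=(\lambda_N-\mu_*)/(\lambda_N-\lambda_1)$.
Finally, \eqref{eq:prod} yields $p_*(1-p_*)\ge p_{1,0}\,p_{N,0}>0$.
\end{proof}

The theorem of Zou and Magoul\`es now follows by the change of variables used in~\cite{Pronzato2006,Zou2019},
\begin{equation}
\label{eq:p}
p_{i,n}=\frac{\lambda_i\zeta_{i,n}^2}{\sum_{j=1}^N\lambda_j\zeta_{j,n}^2}=\frac{\lambda_i\zeta_{i,n}^2}{g_n^\intercal Ag_n}.
\end{equation}

\begin{theorem}
\label{thm:main}
Apply MG to $Ax=b$ from a point $x_0$ with $\zeta_{1,0}\ne0$ and $\zeta_{N,0}\ne0$.
Then $g_n\ne0$ for all $n$, and there is $c>0$ such that, as $n\to\infty$,
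\begin{enumerate}[label=(\alph*)]
\item the weights~\eqref{eq:p} satisfy
\[
p_{2n}\to\frac{(1,\,0,\,\dots,\,0,\,c^2)}{1+c^2},\qquad
p_{2n+1}\to\frac{(c^2,\,0,\,\dots,\,0,\,1)}{1+c^2};
\]
\item the steplengths satisfy
\[
\alpha_{2n}^\MG\to\frac{1+c^2}{\lambda_1(1+c^2\kappa)},\qquad
\alpha_{2n+1}^\MG\to\frac{1+c^2}{\lambda_1(c^2+\kappa)};
\]
\item in the Euclidean norm,
\[
\frac{\norm{g_{n+1}}^2}{\norm{g_n}^2}\to\frac{c^2(\kappa-1)^2}{(c^2+\kappa)(1+c^2\kappa)};
\]
\item in the $A$-norm,
\[
\frac{g_{2n+1}^\intercal Ag_{2n+1}}{g_{2n}^\intercal Ag_{2n}}\to\frac{c^2(\kappa-1)^2}{(1+c^2\kappa)^2},\qquad
\frac{g_{2n+2}^\intercal Ag_{2n+2}}{g_{2n+1}^\intercal Ag_{2n+1}}\to\frac{c^2(\kappa-1)^2}{(c^2+\kappa)^2}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Suppose that $g_n\ne0$, and let $\mu_n$ and $\sigma_n^2$ be the mean and variance of the weights~\eqref{eq:p}.
Then $\alpha_n^\MG=1/\mu_n$, so~\eqref{eq:zeta} gives
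\begin{equation}
\label{eq:ratio}
\frac{\lambda_i\zeta_{i,n+1}^2}{g_n^\intercal Ag_n}=\frac{(\lambda_i-\mu_n)^2}{\mu_n^2}\,p_{i,n},
\qquad\text{and by summation}\qquad
\frac{g_{n+1}^\intercal Ag_{n+1}}{g_n^\intercal Ag_n}=\frac{\sigma_n^2}{\mu_n^2}.
\end{equation}
The variances in Lemma~\ref{lem:akaike} are positive, so by induction no gradient vanishes and the weights obey~\eqref{eq:map}.
Writing $p_*=1/(1+c^2)$ with $c>0$ proves~(a).

From~(a) we read off
\[
\mu_{2n}\to\frac{\lambda_1(1+c^2\kappa)}{1+c^2},\qquad
\mu_{2n+1}\to\frac{\lambda_1(c^2+\kappa)}{1+c^2},\qquad
\sigma_n^2\to\frac{\lambda_1^2c^2(\kappa-1)^2}{(1+c^2)^2}.
\]
This proves~(b) and, by~\eqref{eq:ratio}, also~(d).

For~(c), the definition of the MG step gives $\norm{g_{n+1}}^2=\norm{g_n}^2-\alpha_n^\MG g_n^\intercal Ag_n$.
Along either parity, (a) then yields
\[
\frac{\norm{g_{n+1}}^2}{\norm{g_n}^2}
=1-\frac{1}{\mu_n\sum_i\lambda_i^{-1}p_{i,n}}
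\to1-\frac{\kappa(1+c^2)^2}{(c^2+\kappa)(1+c^2\kappa)}
=\frac{c^2(\kappa-1)^2}{(c^2+\kappa)(1+c^2\kappa)}.\qedhere
\]
\end{proof}

\begin{remark}
The interior weights may vanish, initially or after some step, without affecting the proof.
Repeated eigenvalues are handled by adding the weights within each eigenspace.
For the steplength $g_n^\intercal A^\rho g_n/g_n^\intercal A^{\rho+1}g_n$, the weights proportional to $\lambda_i^\rho\zeta_{i,n}^2$ also obey~\eqref{eq:map}, so (a) and~(b) hold with these weights.
The case $\rho=0$ is SD.
\end{remark}

\section{Error bounds for alignment steplengths}
\label{sec:3}

The methods MGA and MGC of~\cite{Zou2019} interrupt MG with the steplengths $\alpha^\textup{A2}$ and $\alpha^\textup{Y2}$, respectively.
The second goes back to Dai and Yuan~\cite{Dai2005}.
By $\alpha_n^\MG=1/\mu_n$ and~\eqref{eq:ratio}, their definitions read
\[
\frac{1}{\alpha_{n+1}^\textup{A2}}=\mu_n+\mu_{n+1},\qquad
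\frac{1}{\alpha_{n+1}^\textup{Y2}}=\frac{\mu_n+\mu_{n+1}+\sqrt{(\mu_n-\mu_{n+1})^2+4\sigma_n^2}}{2}.
\]
It is shown in~\cite[Theorem~5]{Zou2019} that, along the MG iterates, these quantities tend to $\lambda_1+\lambda_N$ and $\lambda_N$.
The product formula~\eqref{eq:prod} gives both limits in a stronger form.

\begin{theorem}
\label{thm:sum}
In the setting of Theorem~\ref{thm:main}, each of the sums
\[
\sum_{n=1}^\infty\abs{\frac{1}{\alpha_n^\textup{A2}}-(\lambda_1+\lambda_N)},\qquad
\sum_{n=1}^\infty\abs{\frac{1}{\alpha_n^\textup{Y2}}-\lambda_N}
\]
is at most
\[
\frac{\lambda_N-\lambda_1}{2}\,\log\frac{1}{4p_{1,0}\,p_{N,0}}.
\]
\end{theorem}

\begin{proof}
Fix $n\ge0$.
The two vectors with entries $\sqrt{p_{i,n}}$ and $(\lambda_i-\mu_n)\sqrt{p_{i,n}}/\sigma_n$ are orthonormal, and the compression of $\operatorname{diag}(\lambda_1,\,\dots,\,\lambda_N)$ to their span is
\[
\begin{pmatrix}\mu_n&\sigma_n\\ \sigma_n&\mu_{n+1}\end{pmatrix}.
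\]
Its eigenvalues $\theta_\pm$ therefore satisfy
\[
\lambda_1\le\theta_-<\mu_n<\theta_+\le\lambda_N,\qquad
(\theta_+-\mu_n)(\mu_n-\theta_-)=\sigma_n^2.
\]
Moreover, $1/\alpha_{n+1}^\textup{A2}=\theta_-+\theta_+$ and $1/\alpha_{n+1}^\textup{Y2}=\theta_+$.
In either sum, the term of index $n+1$ is thus at most $r_n=(\lambda_N-\theta_+)+(\theta_--\lambda_1)$.
By~\eqref{eq:bd} and $1-t\le e^{-t}$,
\[
\frac{1}{1+\varepsilon_n}=\frac{\sigma_n^2}{q(\mu_n)}
=\left(1-\frac{\lambda_N-\theta_+}{\lambda_N-\mu_n}\right)\left(1-\frac{\theta_--\lambda_1}{\mu_n-\lambda_1}\right)
\le\exp\left(-\frac{r_n}{\lambda_N-\lambda_1}\right).
\]
Hence $r_n\le(\lambda_N-\lambda_1)\log(1+\varepsilon_n)$.
It remains to sum over $n$, since~\eqref{eq:prod} gives $\prod_n(1+\varepsilon_n)^2\le1/(4p_{1,0}\,p_{N,0})$.
\end{proof}

\section{Concluding remarks}
\label{sec:4}

The limiting two-cycle of MG and SD follows from the three one-step relations~\eqref{eq:bd}--\eqref{eq:prod}.
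The same product bounds the accumulated error of the alignment steplengths along an uninterrupted MG run, using only the width of the spectrum and the two initial extreme weights.

The proof needs positive weight at both ends of the spectrum, which is exactly the hypothesis of~\cite[Theorem~2]{Zou2019}.
It does not replace the Hilbert space analysis of~\cite{Pronzato2006}, where the spectral measure need not have atoms at its endpoints.

\end{document}
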